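# A Short Proof of the Optimal Sample Complexity Bound for Relative Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Long and Srinivasan determined, up to a constant factor, how many examples are needed to estimate every expectation in a class of given pseudo-dimension with small relative error. We give a short proof of both halves of their theorem. The upper bound follows from the Sauer–Shelah lemma and an inequality that bounds an exponential moment in terms of its own square root. It needs no nets, packing bound or chain decomposition, and it improves the constants. Both terms of the lower bound follow from one variance computation.

**Keywords:** Sample complexity, relative approximations, pseudo-dimension, offset Rademacher process, second moment method.

## 1 Introduction

In Haussler's decision theoretic model [5], a learner can compete with a class of hypotheses once a single sample gives good estimates of all their expected losses. Hypotheses with large loss need only be estimated roughly, so the discrepancy between an estimate $r$ and a true value $s$ is measured by

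$$d_\nu(r,s)=\frac{|r-s|}{r+s+\nu},$$

where $\nu>0$ is a parameter. We want this discrepancy to be at most $\alpha$, with probability at least $1-\delta$, throughout a class of $[0,1]$-valued functions of pseudo-dimension $d$.

Li, Long and Srinivasan [8] proved that the number of examples needed is

$$\Theta\left(\frac{1}{\alpha^2\nu}\left(d\log\frac1\nu+\log\frac1\delta\right)\right).$$

The earlier upper bound of Haussler [5] and Pollard [11] had $\log\frac1{\alpha\nu}$ in place of $\log\frac1\nu$. For constant $\nu$, the theorem gives the optimal rate for additive error, due to Talagrand [14]. The upper bound in [8] is proved by chaining through a sequence of nets, whose sizes are controlled by Haussler's packing theorem [6]. The lower bound uses Stirling-type estimates of binomial probabilities and a correlation inequality for balls in bins.

The simplest earlier proof that we know of is that of Csikós and Mustafa [1], which covers the upper bound for finite set systems. They first prove the Haussler–Pollard bound and deduce a packing bound from it. They then use chaining to get an estimate that depends on the number of sets, and remove that dependence by sampling in two stages.

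We prove the whole theorem, including real-valued functions and the lower bound, without any of these steps. For the upper bound we study one exponential moment $M(\lambda)$. One application of the Sauer–Shelah lemma and one of the Cauchy–Schwarz inequality bound $M(\lambda)$ in terms of $\sqrt{M(2\lambda)}$. It follows that the best constant $K$ in the desired estimate satisfies $K\le24^d\sqrt K$. Comparing $\lambda$ with $2\lambda$ does the job of chaining, but there are no levels to construct, and no errors or failure probabilities to divide among them. The coefficient of $\frac{d}{\alpha^2\nu}\ln\frac1\nu$ comes out as $8$, where the proof in [8] gives $360$. For the lower bound we keep the example of [8] and replace its analysis by a variance computation, at the price of worse constants.

Several ingredients come from earlier work. Symmetrization is due to Vapnik and Chervonenkis [15], and our form of it is close to those of Panchenko [10] and of Zhivotovskiy and Hanneke [17]. It leads to the offset Rademacher process of Liang, Rakhlin and Sridharan [9], whose exponential moment is an analogue of the Wills functional [16]. Comparing sets on a random subset of the domain is the idea behind Dudley's packing bound [3], and Hanneke and Shaeiri [4] have recently used related counting arguments. The average estimated in Lemma 5 appears in Leinster and Cobbold's work on diversity [7]. The step we believe to be new is the self-bounding argument of Lemma 6.

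## 2 Preliminaries

As in [8], the domain $X$ is countably infinite, which avoids questions of measurability. We write $[m]=\{1,\dots,m\}$, and $A\triangle B$ for the symmetric difference of $A$ and $B$.

A family $\mathcal C$ of sets *shatters* $S$ if every subset of $S$ equals $A\cap S$ for some $A\in\mathcal C$. Its *VC-dimension* is the largest size of a shattered set. The *pseudo-dimension* $\mathrm{Pdim}(\mathcal F)$ of a class of functions from $X$ to $[0,1]$ is the VC-dimension of the family of sets $\{(x,r)\in X\times\mathbf R: f(x)\ge r\}$, $f\in\mathcal F$.

Besides the inequalities of Markov, Jensen and Cauchy–Schwarz, we use two textbook facts. The first is the Sauer–Shelah lemma.

**Lemma 1 ([12, 13])** *If $\mathcal C$ has VC-dimension at most $d$ and $S$ is finite, then $|\{A\cap S:A\in\mathcal C\}|\le\sum_{j=0}^d\binom{|S|}{j}$.*

For $0<t\le1$, multiplying the $j$th term by $t^{j-d}\ge1$ gives

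$$|\{A\cap S:A\in\mathcal C\}|\le t^{-d}(1+t)^{|S|}\le t^{-d}e^{t|S|}.\tag{1}$$

The second fact is Cantelli's one-sided form of Chebyshev's inequality.

**Lemma 2 (see [2])** *If $Y$ has finite variance and $a>0$, then*

$$\Pr(Y>\mathbf EY-a)\ge\frac1{1+\mathrm{Var}(Y)/a^2}.$$

For a distribution $P$ on $X$, let $\vec x=(x_1,\dots,x_m)$ consist of independent draws from $P$. Write $\mathbf E_P(f)$ for the expectation of $f$, and $\hat{\mathbf E}_{\vec x}(f)=\frac1m\sum_if(x_i)$. Given $\mathcal F$, $\nu$ and $\alpha$, call $\vec x$ *bad* if

$$d_\nu\big(\hat{\mathbf E}_{\vec x}(f),\mathbf E_P(f)\big)>\alpha\quad\text{for some }f\in\mathcal F.$$

Let $\mathrm{opt}(\mathcal F,\nu,\alpha,\delta)$ be the least $m_0$ such that $\Pr(\vec x\text{ is bad})\le\delta$ for every $P$ and every $m\ge m_0$. Let $\mathrm{opt}(d,\nu,\alpha,\delta)$ be its supremum over classes of pseudo-dimension $d$. We prove the following, for the same range of parameters as in [8].

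**Theorem 3 (Li, Long and Srinivasan [8])** *For integers $d\ge1$, and for $0<\nu,\alpha\le1/100$ and $0<\delta\le1/5$,*

$$\mathrm{opt}(d,\nu,\alpha,\delta)=\Theta\left(\frac1{\alpha^2\nu}\left(d\log\frac1\nu+\log\frac1\delta\right)\right).$$

## 3 Upper bound

In this section $\nu,\alpha,\delta$ may be any numbers in $(0,1]$. Fix $m$ and $d$, and let $\epsilon_1,\dots,\epsilon_m$ be independent uniform signs. For $\lambda>0$ and $A\subseteq[m]$, define

$$W_\lambda(A)=\exp\Big(\lambda\sum_{i\in A}\epsilon_i-\lambda^2|A|\Big),\qquad M(\lambda)=\max_{\mathcal C}\ \mathbf E\max_{A\in\mathcal C}W_\lambda(A),$$

where $\mathcal C$ ranges over the nonempty families of subsets of $[m]$ of VC-dimension at most $d$.

A standard symmetrization, followed by a passage to level sets, reduces the problem to bounding $M$.

**Lemma 4** *If $\mathrm{Pdim}(\mathcal F)\le d$, then $\Pr(\vec x\text{ is bad})\le2M(\alpha)e^{-\alpha^2\nu m/2}$ for every $P$.*

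**Proof:** For $\sigma\in\{-1,1\}$, let

$$Z_\sigma=\sup_{f\in\mathcal F}\sum_{i=1}^m\Big(\sigma\big(f(x_i)-\mathbf E_P(f)\big)-\alpha\big(f(x_i)+\mathbf E_P(f)\big)\Big).$$

If $\vec x$ is bad, then $Z_\sigma>\alpha\nu m$ for some $\sigma$. By Markov's inequality, it suffices to show that $\mathbf Ee^{\alpha Z_\sigma/2}\le M(\alpha)$.

Let $\vec y$ be an independent copy of $\vec x$. By Jensen's inequality, replacing $\mathbf E_P(f)$ by $f(y_i)$ in the $i$th summand, for all $i$, can only increase $\mathbf Ee^{\alpha Z_\sigma/2}$. Exchanging $x_i$ with $y_i$ preserves the joint distribution, so we may then replace $\sigma$ by $\epsilon_i$ in the $i$th summand. Thus

$$\begin{aligned}
\mathbf Ee^{\alpha Z_\sigma/2}
&\le\mathbf E\sup_f\exp\Big(\frac12\sum_i(\alpha\epsilon_i-\alpha^2)f(x_i)+\frac12\sum_i(-\alpha\epsilon_i-\alpha^2)f(y_i)\Big)\\
&\le\mathbf E\sup_f\exp\Big(\sum_i(\alpha\epsilon_i-\alpha^2)f(x_i)\Big).
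\end{aligned}$$

The second line holds because $e^{(u+v)/2}\le(e^u+e^v)/2$ and $(-\vec\epsilon,\vec y)$ is distributed as $(\vec\epsilon,\vec x)$.

Now condition on $\vec x$. As $\vec\epsilon$ takes finitely many values, it is enough to bound the last expectation for finite subclasses of $\mathcal F$. Put $A_{f,r}=\{i:f(x_i)\ge r\}$. Since $f(x_i)=\int_0^1\mathbf 1[i\in A_{f,r}]\,dr$, Jensen's inequality gives

$$\mathbf E\max_f\exp\Big(\sum_i(\alpha\epsilon_i-\alpha^2)f(x_i)\Big)\le\int_0^1\mathbf E\max_fW_\alpha(A_{f,r})\,dr.$$

For each fixed $r$, the sets $A_{f,r}$ form a family of VC-dimension at most $d$. So the integrand is at most $M(\alpha)$. □

Next we show that every distribution on a family of small VC-dimension has substantial weight near some one set.

**Lemma 5** *Let $\pi$ be a probability distribution on a family $\mathcal C$ of subsets of $[m]$ of VC-dimension at most $d$. For any $\theta>0$ and $0<t\le1$, there is a $B\in\mathcal C$ such that*

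$$\sum_{A\in\mathcal C}\pi(A)e^{-\theta|A\triangle B|}\ge t^de^{-t\theta m}.$$

**Proof:** Draw $A$ and $B$ independently from $\pi$. Independently of them, form $S\subseteq[m]$ by including each element independently with probability $1-e^{-\theta}\le\theta$. Consider the event $A\cap S=B\cap S$.

Given $A$ and $B$, its probability is $e^{-\theta|A\triangle B|}$. Given $S$, its probability is at least $t^de^{-t|S|}$ by (1), because two independent draws from a distribution on $k$ values agree with probability at least $1/k$. Hence

$$\mathbf Ee^{-\theta|A\triangle B|}\ge t^d\,\mathbf Ee^{-t|S|}\ge t^de^{-t\mathbf E|S|}\ge t^de^{-t\theta m}.$$

Some value of $B$ does at least as well as the average. □

We can now bound $M$ in terms of itself.

**Lemma 6** *For all $\lambda>0$ and $0<t\le1$, we have $M(\lambda)\le(24/t)^{2d}e^{t\lambda^2m}$.*

**Proof:** Let

$$K=\sup_{\lambda>0,\ 0<t\le1}t^{2d}e^{-t\lambda^2m}M(\lambda).$$

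Since $\lambda-\lambda^2\le1/4$, we have $K\le e^{m/4}<\infty$. It therefore suffices to prove that $K\le24^d\sqrt K$.

Fix $\lambda$, $t$, and a family $\mathcal C$ attaining $M(\lambda)$. For each value of $\vec\epsilon$, choose a set $A^*\in\mathcal C$ maximizing $W_\lambda$. Then

$$\pi(A)=\frac{\mathbf E\big(W_\lambda(A)\,\mathbf 1[A^*=A]\big)}{M(\lambda)}$$

is a probability distribution on $\mathcal C$. Lemma 5, with $\theta=3\lambda^2$ and with $t/6$ in place of $t$, gives a set $B$, not depending on $\vec\epsilon$, such that

$$(t/6)^de^{-t\lambda^2m/2}M(\lambda)\le\mathbf E\Big(W_\lambda(A^*)e^{-3\lambda^2|A^*\triangle B|}\Big).\tag{2}$$

Let $\epsilon_i'=-\epsilon_i$ for $i\in B$ and $\epsilon_i'=\epsilon_i$ otherwise, and define $W'$ like $W$ using these signs. For every $A$,

$$\sum_{i\in A}\epsilon_i=\sum_{i\in B}\epsilon_i+\sum_{i\in A\triangle B}\epsilon_i'\qquad\text{and}\qquad|A|\ge|B|-|A\triangle B|.$$

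Therefore

$$\begin{aligned}
W_\lambda(A)e^{-3\lambda^2|A\triangle B|}&\le W_\lambda(B)\exp\Big(\lambda\sum_{i\in A\triangle B}\epsilon_i'-2\lambda^2|A\triangle B|\Big)\\
&=W_\lambda(B)\sqrt{W'_{2\lambda}(A\triangle B)}.
\end{aligned}$$

For the first factor, $\mathbf E\big(W_\lambda(B)^2\big)=\big(e^{-2\lambda^2}\cosh2\lambda\big)^{|B|}\le1$. For the second, the signs $\epsilon'_i$ are independent and uniform, and $\{A\triangle B:A\in\mathcal C\}$ shatters the same sets as $\mathcal C$. Hence $\mathbf E\,W'_{2\lambda}(A^*\triangle B)\le M(2\lambda)$. By (2) and the Cauchy–Schwarz inequality,

$$(t/6)^de^{-t\lambda^2m/2}M(\lambda)\le\sqrt{M(2\lambda)}\le\sqrt K\,(4/t)^de^{t\lambda^2m/2},$$

where the last step applies the definition of $K$ to the pair $(2\lambda,t/4)$. This rearranges to $t^{2d}e^{-t\lambda^2m}M(\lambda)\le24^d\sqrt K$. Taking the supremum over $\lambda$ and $t$ finishes the proof. □

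Lemmas 4 and 6, with $\lambda=\alpha$ and $t=\nu/4$, give

$$\Pr(\vec x\text{ is bad})\le2\,(96/\nu)^{2d}e^{-\alpha^2\nu m/4}.$$

This is at most $\delta$ whenever

$$m\ge\frac4{\alpha^2\nu}\left(2d\ln\frac{96}\nu+\ln\frac2\delta\right),$$

which is the upper bound of Theorem 3.

## 4 Lower bound

Let $d,\nu,\alpha,\delta$ be as in Theorem 3, and put

$$n=\lfloor1/\nu\rfloor\ge100,\qquad\beta=25\alpha\le1/4.$$

We use the class from [8]. Arrange $nd$ points of $X$ in $d$ rows of length $n$. Let $\mathcal F_{d,n}$ consist of the indicator functions of the sets formed by choosing at most one point from each row. Its pseudo-dimension is $d$, since one point from every row can be shattered and two points in the same row cannot.

Call a point of probability $p$ *light* if it occurs fewer than $(1-5\alpha)pm$ times in $\vec x$. Suppose that $f\in\mathcal F_{d,n}$ is the indicator of a set of light points and that $u=\mathbf E_P(f)\ge\nu/3$. Then $\vec x$ is bad, because

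$$d_\nu\big(\hat{\mathbf E}_{\vec x}(f),u\big)>\frac{5\alpha u}{2u+\nu}\ge\alpha.\tag{3}$$

The next lemma supplies light points for both terms of the lower bound.

**Lemma 7** *Suppose that every point of some row has probability $p\le1/100$, and that $s=\beta^2pm\ge2$. Then the row contains a light point with probability at least $1/(1+7e^s/n)$.*

**Proof:** Let $N_j$ count the occurrences of the $j$th point of the row, and put

$$Y_j=\frac{(1-\beta)^{N_j}}{(1-\beta p)^m},\qquad Y=\frac1n\sum_{j=1}^nY_j.$$

Each $Y_j$ is a product of $m$ independent factors, one for each draw. This gives $\mathbf EY_j=1$ and, for $j\ne k$,

$$\mathbf E(Y_jY_k)=\left(\frac{1-2\beta p}{(1-\beta p)^2}\right)^m\le1,\qquad\mathbf E(Y_j^2)=\left(1+\frac{\beta^2p(1-p)}{(1-\beta p)^2}\right)^m\le e^s.$$

The last step uses $(1-\beta p)^2\ge1-p$. Thus $\mathbf EY=1$ and $\mathrm{Var}(Y)\le e^s/n$.

If the row has no light point, then $N_j\ge(1-\beta/5)pm$ for every $j$. Since $\ln(1-\beta)\le-\beta-\beta^2/2$ and $-\ln(1-\beta p)\le\beta p+\beta^2p^2$, we then have

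$$\ln Y_j\le-\Big(1-\frac\beta5\Big)\Big(\beta+\frac{\beta^2}2\Big)pm+(\beta+\beta^2p)pm=s\Big(-\frac3{10}+\frac\beta{10}+p\Big)\le-\frac12.$$

So the row has a light point whenever $Y>e^{-1/2}$. Apply Lemma 2 with $a=1-e^{-1/2}$, noting that $a^2>1/7$. □

To get the first term, we spread the distribution over all the rows.

**Theorem 8** $\displaystyle\mathrm{opt}(\mathcal F_{d,n},\nu,\alpha,\delta)>\frac d{1300\,\alpha^2\nu}\ln\frac1\nu.$

**Proof:** Let $P$ be uniform on the $nd$ points, so that $p=1/(nd)$, and let $m=\lfloor nd\ln n/(2\beta^2)\rfloor$. Then $2\le s\le\frac12\ln n$. By Lemma 7, each row has a light point with probability at least $1/(1+7/\sqrt n)>1/2$. If $R$ is the fraction of rows that have one, then

$$\frac12<\mathbf ER\le\frac13+\frac23\Pr(R\ge1/3),$$

so $\Pr(R\ge1/3)>1/4>\delta$.

When $R\ge1/3$, choose one light point from every row that has one. The chosen set has probability at least $1/(3n)\ge\nu/3$, so $\vec x$ is bad by (3). Hence

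$$\mathrm{opt}(\mathcal F_{d,n},\nu,\alpha,\delta)\ge m+1>\frac{nd\ln n}{1250\,\alpha^2}.$$

Finally, $n\ge0.99/\nu$ and $\ln n\ge0.99\ln(1/\nu)$. □

To get the second term, we use a single row.

**Theorem 9** $\displaystyle\mathrm{opt}(\mathcal F_{d,n},\nu,\alpha,\delta)>\frac1{650\,\alpha^2\nu}\ln\frac1\delta.$

**Proof:** Let $P$ be uniform on the first row, so that $p=1/n$, and let $m=\lfloor n\ln(10/\delta)/\beta^2\rfloor$. Then $2\le s\le\ln(10/\delta)$. By Lemma 7, there is a light point with probability at least

$$\frac1{1+70/(n\delta)}\ge\frac\delta{\delta+0.7}>\delta.$$

Such a point has probability $1/n\ge\nu$, so it makes $\vec x$ bad by (3). Hence

$$\mathrm{opt}(\mathcal F_{d,n},\nu,\alpha,\delta)\ge m+1>\frac{n\ln(10/\delta)}{625\,\alpha^2},$$

and again $n\ge0.99/\nu$. □

Averaging the bounds of Theorems 8 and 9 gives the lower bound of Theorem 3.
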